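# How Much Do Domain Labels Help Domain Generalization: A Distribution-free Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient matching, representation matching and most other domain generalization algorithms need to know which domain each training example came from. Empirical risk minimization discards these domain labels. We determine how many training domains the labels can be worth for the average risk. At fixed accuracy, any learner that uses $m$ domains with $n$ examples each can be replaced by one that sees only the pooled distribution of $O(mn\log(mn))$ domains. Our main result is that this is tight up to logarithmic factors, even when the learner must succeed for every distribution over the domains. There are linear classification problems for which a constant number of domains suffices, while every pooled learner needs $\Omega(n/\log n)$ domains, whatever its architecture and however many examples it receives. With unlimited examples per domain the gap is infinite. This gives a learnable problem that no function of the empirical risk can learn. In contrast, domain labels save little on problems that are learnable online.

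## I. Introduction

A model that is trained in a few environments and deployed in another faces a shifted data distribution. Domain generalization (DG) [2] prepares for such shifts by comparing the training domains with one another. Existing methods align their representations [3], their gradients [4] or their optimal classifiers [5]. Dong et al. [1] analyze the first two families when the domains are drawn from an unknown distribution, and propose to align both, one coordinate at a time. All of these methods use the *domain labels*, which record where each training example came from.

The value of these labels is unclear. Empirical risk minimization (ERM) on pooled data is hard to beat in benchmarks [6]. Moreover, the source risk and the average risk on new domains are linear in the data distribution, so neither refers to the partition into domains. Proofs that matching beats ERM, such as [7], assume an invariant structure shared by all domains and compare particular algorithms. They leave open whether a better regularizer, architecture or optimizer could do equally well on pooled data.

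In this paper, we compare learners that use domain labels with *all* learners that do not, and we place no restriction on the distribution of the domains. Our contributions are the following.

- **The value of domain labels**: Labels can reduce the number of training domains by a factor of about $n$, the number of examples per domain, and never by much more. The upper limit follows from sample compression. The matching separation is our main result.
- **Insufficiency of the empirical risk**: Some learnable problems cannot be learned by ERM, and the classical example is repaired by regularization [8]. We give a learnable problem on which every rule that depends only on the empirical risk function fails.
- **When pooling suffices**: If $T$ rounds of online learning over the domains achieve average regret $\epsilon$, then $T/\epsilon$ pooled domains achieve excess risk $3\epsilon$.

## II. Problem Setting

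We follow the notation of [1]. A *problem* consists of a known set $\mathcal D$ of domains, a set $\mathcal W$ of predictors, a benchmark class $\mathcal H\subseteq\mathcal W$ and a loss $\ell$. Each $d\in\mathcal D$ has a distribution $\mu_d$ over examples $(X,Y)$, and $L_d(w)$ is the expected loss of $w$ under $\mu_d$. Logarithms are natural, and $[Q]=\{1,\dots,Q\}$.

**Main Assumptions.**

**Assumption II.1.** The source domains $D_1,\dots,D_m$ are i.i.d. from an arbitrary unknown distribution $\nu$ on $\mathcal D$.

**Assumption II.2.** The loss takes values in $[0,1]$.

The global risk, the source risk and the pooled distribution are
$$L(w)=\mathbb E_{D\sim\nu}L_D(w),\qquad L_s(w)=\frac1m\sum_{i=1}^mL_{D_i}(w),\qquad \bar\mu=\frac1m\sum_{i=1}^m\mu_{D_i}.$$
A learner with output $W$ has *excess risk* $\mathbb E L(W)-L^*$, where $L^*=\inf_{w\in\mathcal H}L(w)$.

**Definition II.3.** An *$(m,n)$ domain-aware learner* receives $n$ i.i.d. examples from each of $m$ source domains, grouped by domain. A *pooled learner* receives the number of source domains and the exact distribution $\bar\mu$. Both may be randomized.

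A pooled learner can draw any number of examples from $\bar\mu$ and can evaluate $L_s$ exactly. The definition therefore covers regularized ERM, Gibbs posteriors, data augmentation and stochastic gradient descent on pooled examples. It also covers methods that first infer domains from the pooled data and then match them [14].

**Problem II.4 (DG without Domain Labels).** Suppose that an $(m,n)$ domain-aware learner has small excess risk for every $\nu$. How many domains does a pooled learner need for a comparable guarantee?

## III. Generalization Analysis

### A. An Upper Limit on the Value of Labels

A pooled learner can try every way of grouping a few examples into domains, and keep the predictor with the least source risk.

**Theorem III.1.** *Let $W_0$ be the output of an $(m,n)$ domain-aware learner, and let $N\ge\max(2,mn)$. There is a pooled learner with $N$ domains whose output $W$ satisfies, for every $\nu$,*
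$$\mathbb E L(W)\le \mathbb E L(W_0)+\sqrt{\frac{2mn\log N}{N}}+\frac{3mn}{N}.$$

This simulation spends at least one whole domain for each example that the original learner reads. We show next that this cost is essentially unavoidable.

### B. The Limit Is Attained

**Theorem III.2.** *For every integer $M\ge1$ and every $\epsilon\in(0,1/2]$, there is a finite binary classification problem with the 0-1 loss, in which $\mathcal H$ consists of linear classifiers and $\mathcal W$ of all classifiers, with the following properties.*

*(a) A domain-aware learner with $O(\epsilon^{-2}\log(1/\epsilon))$ domains and $O(M\log(M/\epsilon))$ examples per domain outputs a member of $\mathcal H$ and has excess risk at most $\epsilon$ for every $\nu$.*

*(b) There is a prior over distributions $\nu$, each with $L^*\le\epsilon$, under which every pooled learner with $1\le m\le M$ domains has $\mathbb E L(W)\ge0.42$.*

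*The implied constants are absolute.*

The number of domains in (a) does not depend on $M$, and the guarantee holds even when no classifier is good on all domains. In (b), one prior works for all $m\le M$. Taking several copies of the problem answers Problem II.4 for all large $m$ and $n$.

**Corollary III.3.** *There are absolute constants $c,C>0$ such that the following holds for $m,n\ge C$. Consider the problems on which an $(m,n)$ domain-aware learner has excess risk at most $0.1$ for every $\nu$.*

*(a) Each such problem has a pooled learner with at most $Cmn\log(mn)$ domains and excess risk at most $0.2$ for every $\nu$.*

*(b) On one such problem, every pooled learner with at most $c\,mn/\log n$ domains has excess risk at least $0.35$ for some $\nu$.*

> In the worst case, a whole domain without its label is worth about as much as one example with its domain label.

This separation bears on the analysis in [1], which bounds $\mathbb E L(W)-\mathbb E L_s(W)$ by $\frac1m\sum_i\sqrt{I(W;D_i)/2}$ and seeks to make $L_s(W)$ and $I(W;D_i)$ small together. On the problem of Theorem III.2, pooled learners with $m\le M$ cannot do so. For some $\nu$, either $\mathbb E L_s(W)>0.1$ or $I(W;D_i)>1/5$ for every $i$.

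### C. The Empirical Risk Is Not Sufficient for Learning

If the source domains are observed exactly, Theorem III.1 imposes no limit, and the gap becomes infinite.

**Corollary III.4.** *There is a binary classification problem with countable $\mathcal D$ and $\mathcal H$ such that:*

*(a) A learner that observes $D_1,\dots,D_m$ and outputs a member of $\mathcal H$ has excess risk tending to zero as $m\to\infty$, uniformly over $\nu$.*

*(b) For every $m$, every pooled learner has excess risk at least $0.3$ for some $\nu$.*

Regard each domain as one data point, with loss $L_d(w)$. Part (a) then says that the problem is learnable in Vapnik's general setting [8]. Its empirical risk function is $L_s$, which is determined by $\bar\mu$. By part (b), no rule that sees only this function can learn it.

Replacing $\mathcal H$ by its mixtures makes the loss linear on a convex set and changes neither conclusion. We thus obtain a learnable convex problem on which all regularizers, all Gibbs posteriors and all full-batch gradient methods fail.

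> Learning can require information that the entire empirical risk function does not contain.

### D. When Pooling Suffices

An online algorithm chooses a distribution over $\mathcal W$ in each round and is then shown a domain $d_t$. With $W_t$ drawn from that distribution, its regret is $\sum_t\mathbb E L_{d_t}(W_t)-\min_{w\in\mathcal H}\sum_tL_{d_t}(w)$.

**Theorem III.5.** *Let $\mathcal D$ and $\mathcal W$ be finite and let $\epsilon\in(0,1)$. Suppose that an online algorithm has regret at most $\epsilon T$ on every sequence of at most $T$ domains. Then, for every $m$, some pooled learner with $m$ domains has excess risk at most $2\epsilon+T/m$ for every $\nu$.*

The bound requires no convexity and does not depend on the sizes of $\mathcal D$ and $\mathcal W$.

> Domain labels give a large saving only on problems that are much harder online than with i.i.d. domains.

## IV. Inter-domain Path Search

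We now describe the problem and the learner of Theorem III.2.

The starting point is that an $m\times m$ grid is both a union of $m$ rows and a union of $m$ columns. A pooled learner that sees the grid cannot tell whether the next domain will be a new row or a new column. The difficulty is to repeat this ambiguity for almost every sample while keeping the problem learnable for every $\nu$.

Gluing grids along a tree preserves learnability, because a good classifier can then be found on a path between two source domains. However, a pooled learner can root the tree and resolve almost every ambiguity by guessing the parent. We therefore use a finite graph with many cycles that looks like a tree wherever a domain and a classifier have noticeable overlap.

### A. The Hard Problem

Set $\eta=\epsilon/17$ and
$$Q=\lceil1000M^2/\eta\rceil,\qquad R=Q,\qquad s=\lceil2M\log(2RQ/\eta^4)\rceil .$$
Only $\eta\le1/10$ is used in the construction. Let $\Sigma$ be the family of nonempty subsets of $[Q]$ of size at most $M$.

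We use a bipartite graph whose two kinds of vertices are called *lines* and *points*. Each vertex $v$ carries a *box* $B_v$, which is a product subset of $[Q]^{\mathcal I}$ for a finite index set $\mathcal I$. Elements of $[Q]^{\mathcal I}$ are called *codes*. For nonempty $U\subseteq B_v$, let $C_U(v)$ be the connected component of $v$ in the subgraph induced by the vertices whose boxes contain $U$. We write $C_\alpha(v)$ when $U=\{\alpha\}$.

**Lemma IV.1.** *There is such a graph $\Gamma$, finite and without isolated vertices, with the following properties.*

- **(P1)** *Each line $h$ has a direction $i(h)\in\mathcal I$ in which $B_h$ has the full side $[Q]$. Its neighbors are distinct points $h[A]$, $A\in\Sigma$, and $B_{h[A]}$ is $B_h$ with that side replaced by $A$. Each point $p$ has at most $R$ neighbors and a level $t(p)$, where $t(h[A])=|A|$.*
- **(P2)** *There is no cycle of length at most $8s$. The lines on a non-backtracking walk of length at most $2s$ have distinct directions.*
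- **(P3)** *There is a distribution $\omega$ on lines that gives equal mass to lines with a common neighbor. For $h\sim\omega$ and each fixed $A\in\Sigma$, the degree of $h[A]$ has law $1+\mathrm{Bin}(R-1,1/M)$.*
- **(P4)** *If $C_U(v)$ is a tree, then $\bigcap_{\alpha\in U}C_\alpha(v)=C_U(v)$.*

**Features.** For each vertex $v$, let
$$F_v=\{(\alpha,C_\alpha(v)):\alpha\in B_v\}.$$
The elements of $\mathcal F=\bigcup_vF_v$ are the *features*. A line and a neighboring point lie in the same component for every code of the point. Hence
$$F_{h[A]}=\bigsqcup_{a\in A}F_{h[\{a\}]},\qquad F_h=\bigsqcup_{a\in[Q]}F_{h[\{a\}]},\tag{1}$$
and all parts have the same size.

A line $h$ adjacent to $p$ has $|F_h|=Q|F_p|/t(p)$. Therefore $|F_h|$ is constant over the lines of each connected component of $\Gamma$. For a feature $\phi$, let $b_\phi$ be this constant in its component, and put $\pi_\phi=\eta/b_\phi$.

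**Examples.** Inputs are vectors in $\mathbb R^{\mathcal F}$. To sample from $\mu_v$, draw $\phi$ uniformly from $F_v$ and proceed as follows.

- With probability $0.1$, output the *plain* example $X=2e_\phi$, $Y=1$, where $e_\phi$ is a standard basis vector.
- Otherwise, draw $Y\in\{\pm1\}$ uniformly and set $X_\phi=Y$. Independently, each other coordinate $X_\psi$ equals $+1$ or $-1$ with probability $\pi_\psi/2$ each, and is zero otherwise.

**Domains and classifiers.** The domains are the points of level one. The class $\mathcal H$ contains one classifier $f_h$ for each line $h$. It predicts $+1$ exactly when $\sum_{\phi\in F_h}X_\phi\ge0$.

Define the *overlap* $r(d,v)=|F_d\cap F_v|/|F_d|$. The classifier $f_h$ is correct on all plain examples. On the others, its error is $1/2$ if $\phi\notin F_h$. If $\phi\in F_h$, it can err only when another coordinate in $F_h$ is nonzero, which has probability at most $\eta$. Thus
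$$0\le L_d(f_h)-0.45\,(1-r(d,h))\le\eta.\tag{2}$$

**The hard prior.** Draw $h\sim\omega$, and let $\nu_h$ be uniform on the domains $h[\{a\}]$, $a\in[Q]$. In two such domains, the codes have the same marginal distribution in every coordinate except $i(h)$. A coordinate-wise comparison, of the kind proposed in [1], exposes this direction. After pooling $m$ distinct domains, coordinate $i(h)$ is uniform on $m$ values and independent of the rest. Many coordinates that never varied between domains look exactly the same.

### B. Algorithm Design

The next lemma shows that overlap travels along short paths and that few examples identify a domain.

**Lemma IV.2.** *Let $d$ be a domain.*

*(i) If $r(d,v)\ge\eta$, there is a path of length less than $2s$ from $d$ to $v$ on which every vertex $u$ satisfies $F_d\cap F_v\subseteq F_u$.*

*(ii) With probability at least $1-3\eta^4$, no domain $d'\ne d$ has $F_{d'}$ containing all of $s$ independent uniform draws from $F_d$.*

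Let $\tilde r(d,v)=r(d,v)\mathbf 1\{r(d,v)\ge\eta\}$ and $k=\lceil\eta^{-2}\log(1/\eta)\rceil$.

**Algorithm 1 (Inter-domain Path Search).** The input is $2k$ domains with $40s$ examples each.

1. For each source domain, read $s$ features from its plain examples and find the unique $d\in\mathcal D$ for which $F_d$ contains them. If this fails, output any member of $\mathcal H$.
2. Take as candidates all vertices on paths of length at most $4s$ between the first $k$ domains, including paths of length zero.
3. Choose a candidate $v$ that maximizes $\sum_{i=k+1}^{2k}\tilde r(D_i,v)$.
4. If $v$ is a line, output $f_v$. Otherwise, output $f_h$ for any neighbor $h$ of $v$.

**Proposition IV.3.** *Algorithm 1 has excess risk at most $17\eta$ for every $\nu$.*

## V. Related Works

**The Role of Domain Labels.** Chen et al. [7] show that feature matching needs fewer environments than ERM in a Gaussian model. Garg et al. [10] use the partition into domains to obtain efficient algorithms under structural assumptions. Lin et al. [11] show that invariant features need not be identifiable without the partition. Dwork, Hu and Shao [12] characterize the number of domains needed for low error on most domains, an objective that itself refers to the partition. Zhu et al. [13] show the benefit of domain information at test time. Here the objective is the average risk, $\nu$ is unrestricted, and no domain information is available at test time.

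**Limits of the Empirical Risk.** Shalev-Shwartz et al. [8] give convex problems on which ERM fails and regularized ERM succeeds. Sekhari, Sridharan and Kale [15] separate stochastic gradient descent from regularized ERM under the distributional assumption that the population loss is convex. Amir et al. [16] prove iteration lower bounds for full-batch methods. Daniely and Shalev-Shwartz [17] give multiclass problems that require outputs outside $\mathcal H$. In Corollary III.4, the successful learner stays inside $\mathcal H$ and works for every distribution, while the lower bound allows arbitrary outputs and unlimited computation. We know of no earlier result with these properties.

**Techniques.** Theorem III.1 applies sample compression [9]. Theorem III.5 uses the dual form of minimax regret [18], and is related to the universality of mirror descent for centrally symmetric problems [19]. The covers in Lemma IV.1 are the classical mod-2 homology covers, used for metric constructions in [20]. Iterating such constructions to imitate a tree appears in [21], and (P4) is a weak form of the acyclicity studied by Otto [22]. We prove the properties that we need directly.

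## VI. Conclusion

For the average risk, the worst-case saving from domain labels equals the number of examples per domain, up to logarithmic factors. With unlimited examples, the labels can decide whether a problem is learnable at all. Comparing domains can therefore achieve what no treatment of the pooled distribution can.

These are worst-case statistical results. The hard problems have enormous dimension, the learners are not computationally efficient, and we make no claim about any particular matching penalty on existing benchmarks. It remains open whether second-order statistics across domains, which many penalties use, always suffice.

## Appendix

### Prerequisite Definitions and Lemmas

We use three standard facts.

- The expected maximum of $K$ centered $\sigma$-subgaussian variables is at most $\sigma\sqrt{2\log K}$.
- The empirical distribution function of $k$ i.i.d. real variables deviates somewhere by more than $a$ from the true one with probability at most $2e^{-2ka^2}$. This is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [23].
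- If $J-1\sim\mathrm{Bin}(R-1,p)$, then $\mathbb E[1/J]=(1-(1-p)^R)/(Rp)\le1/(Rp)$.

A walk is *non-backtracking* if it never immediately reverses an edge. A finite connected graph is a tree exactly when the non-backtracking walks from a given vertex have bounded length. The *girth* is the length of a shortest cycle.

**Definition A.1.** The *mod-2 cover* $G'$ of a finite graph $G$ has vertices $(v,z)$, where $v$ is a vertex and $z$ is a set of edges of $G$. For each edge $e=\{u,v\}$ and each $z$, it joins $(u,z)$ to $(v,z\triangle\{e\})$. Boxes, levels and directions are inherited from $G$.

The projection $G'\to G$ is bijective on each neighborhood. Non-backtracking walks therefore project and lift to non-backtracking walks.

**Lemma A.2.** *The girth of $G'$ is at least twice that of $G$. For any assignment of boxes to $G$, the graph $G''=(G')'$ satisfies (P4).*

*Proof.* A cycle in $G'$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, which proves the first claim.

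For the second, write $I_U(v)=\bigcap_{\alpha\in U}C_\alpha(v)$, regarded as an induced subgraph. The component of $v$ in $I_U(v)$ is $C_U(v)$.

Suppose that $(u,y)\in I_U((v,z))$ in a mod-2 cover. For each $\alpha\in U$, a walk between these two vertices inside $C_\alpha((v,z))$ projects to a walk from $v$ to $u$ inside $C_\alpha(v)$. The edges that it uses an odd number of times are exactly $y\triangle z$. Hence $y\triangle z$ is a set of edges of $I_U(v)$ whose odd-degree vertices are $\{u\}\triangle\{v\}$. This has two consequences.

1. The set $y\triangle z$ contains a path from $v$ to $u$, possibly of length zero. So $I_U((v,z))$ projects into $C_U(v)$.
2. If $I_U(v)$ is a forest, then $y\triangle z$ equals this path. Its lift joins $(v,z)$ to $(u,y)$, so $I_U((v,z))=C_U((v,z))$.

Now let $v''\in G''$ lie over $v'\in G'$ and $v\in G$, and suppose that $C_U(v'')$ is a tree. Then $C_U(v)$ is a tree, since its non-backtracking walks from $v$ lift to $C_U(v'')$. By the first consequence, $I_U(v')$ projects into a tree and is therefore a forest. The second consequence gives $I_U(v'')=C_U(v'')$. ∎

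### Omitted Proofs in Section III

#### A. Proof of Theorem III.1

The pooled learner draws $S=nN\lceil2\log N\rceil\le N^4$ examples from $\bar\mu$ and fixes a random seed. It runs the domain-aware learner on each of the $S^{mn}$ ways to fill an $m\times n$ array with these examples. It outputs a resulting predictor with the least source risk.

Realize the draws by first choosing $S$ independent uniform indices in $[N]$. Condition on these indices and on the seed, which are independent of the domains. The predictor $W_\tau$ obtained from an array $\tau$ uses at most $mn$ domains and is independent of the others. Thus
$$L(W_\tau)-L_s(W_\tau)=\xi_\tau+\zeta_\tau,\qquad|\zeta_\tau|\le mn/N,$$
where $\xi_\tau$ is the contribution of the unused domains. By Hoeffding's lemma, $\xi_\tau$ is centered and $1/(2\sqrt N)$-subgaussian. It follows that
$$\mathbb E[L(W)-L_s(W)]\le\sqrt{2mn\log N/N}+mn/N.$$

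Split the draws into $n$ blocks of length $N\lceil2\log N\rceil$. Except with probability $mn/N^2\le1/N$, each block contains each of the first $m$ domains. In that case one array, determined by the indices, has exactly the input law of the domain-aware learner. Its expected source risk is at most $\mathbb E L(W_0)+mn/N$. Hence $\mathbb E L_s(W)\le\mathbb E L(W_0)+mn/N+1/N$, and the claim follows. ∎

#### B. Proof of Theorem III.2

Part (a) is Proposition IV.3, which is proved below. For part (b), use the prior of Section IV-A. By (1) and (2), each $\nu_h$ has $L^*\le\eta$.

*The posterior.* The source domains are $h[\{a_1\}],\dots,h[\{a_m\}]$, where the $a_i$ are uniform and independent of $h$. They are distinct except with probability $M^2/Q\le10^{-4}$. Condition on their being distinct, so that $A=\{a_1,\dots,a_m\}$ is a uniform $m$-subset.

By (1), $\bar\mu=\mu_p$ for $p=h[A]$. We may reveal $p$ to the learner. Each adjacent pair $(h,p)$ with $t(p)=m$ has probability $\omega(h)/\binom Qm$. By (P3), the conditional law of $h$ given $p$ is uniform on the $J$ neighbors of $p$, and
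$$\mathbb E[1/J]\le M/R=M/Q.$$

These neighbors have a common size $|F_h|=b$ and, by (P2), distinct directions. The boxes of any two of them intersect in $B_p$, so they share at most $bm/Q$ features. Given $p$, the feature underlying a test example has law $q=\frac1J\sum_{h\sim p}\mathrm{Unif}(F_h)$. Therefore
$$\sum_\phi\frac{q_\phi^2}{\pi_\phi}=\frac{1}{\eta J^2b}\sum_{h,h'\sim p}|F_h\cap F_{h'}|\le\frac1\eta\Big(\frac1J+\frac MQ\Big).\tag{3}$$

*Arbitrary classifiers.* Fix a classifier $f$ with values in $\{\pm1\}$. Let $c_\phi$ be the expectation of $Yf(X)$ on a non-plain example generated from $\phi$. Let $\mathbb E_0$ refer to the law under which all coordinates are independent and $X_\psi=\pm1$ with probability $\pi_\psi/2$ each. Then
$$c_\phi=\tfrac12\big(\mathbb E_0[f\mid X_\phi=1]-\mathbb E_0[f\mid X_\phi=-1]\big)=\mathbb E_0[fX_\phi]/\pi_\phi .$$
The variables $X_\phi/\sqrt{\pi_\phi}$ are orthonormal under this law. Bessel's inequality gives $\sum_\phi\pi_\phi c_\phi^2\le1$.

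Given $p$, the learner's output is independent of $h$. By Cauchy–Schwarz, (3) and Jensen's inequality, its expected correlation with the label on non-plain test examples is at most
$$\mathbb E\sqrt{\frac1\eta\Big(\frac1J+\frac MQ\Big)}\le\sqrt{\frac{2M}{\eta Q}}<0.045 .$$
Consequently,
$$\mathbb E L(W)\ge(1-10^{-4})\cdot0.9\cdot\frac{1-0.045}{2}>0.42.\qquad∎$$

#### C. Proof of Corollary III.3

Part (a) follows from Theorem III.1.

For part (b), apply Theorem III.2 with $\epsilon=1/20$ and $M=\lfloor c'n/\log n\rfloor$. For a small absolute constant $c'$, its learner needs at most $n$ examples from each of a constant number $m_0$ of domains. Take $K=\lfloor m/(20m_0)\rfloor$ copies of the problem on disjoint feature sets. A benchmark classifier chooses one line in each copy. Every input reveals its copy.

The domain-aware learner runs Algorithm 1 in every copy from which it has at least $m_0$ domains. Among $m+1$ domains, at most $Km_0$ lie in copies that contain at most $m_0$ of them. By exchangeability, a new domain falls in a copy where the algorithm was not run with probability at most $Km_0/(m+1)\le1/20$. The total excess risk is at most $0.1$.

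For the lower bound, draw independent lines $h_1,\dots,h_K$ from $\omega$, one in each copy, and let $\nu=\frac1K\sum_j\nu_{h_j}$. Then $L^*\le0.05$. Suppose that there are at most $KM/25$ source domains. By Markov's inequality, copy $j$ receives at most $M$ of them with probability at least $0.96$.

Condition on the counts and on everything in the other copies. The learner is then a pooled learner for copy $j$. If that copy has no source domain, regard the learner as receiving one and ignoring it. Theorem III.2(b) gives expected risk at least $0.96\cdot0.42>0.4$ in each copy. Averaging over the copies proves the claim. ∎

#### D. Proof of Corollary III.4

For each $M$, build the problem of Section IV with $\eta=\eta_M=1/(10M)$. Use disjoint feature sets, and take the unions of the domain sets and of the benchmark classes. Overlaps between different problems are zero, so (2) remains valid, with the parameter $\eta_M$ of the line $h$.

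Part (b) follows from the proof of Theorem III.2(b) with $M=m$, since $0.42-0.1>0.3$.

For part (a), fix $\eta\le1/10$. Run steps 2–4 of Algorithm 1 with threshold $\eta$. Take candidates only from the problems with $\eta_M\le\eta$, each with its own path length bound, and output any classifier if there are no candidates. Lemma IV.2(i) applies in these problems. The approximation and estimation bounds in the proof of Proposition IV.3 do not depend on the path lengths. Thus a number of domains depending only on $\eta$ gives excess risk $O(\eta)$ relative to the lines of these problems.

The remaining lines form a finite set that depends only on $\eta$. Run ERM on fresh domains over this set and the classifier just found. This gives excess risk $O(\eta)$ relative to all of $\mathcal H$, with a number of domains independent of $\nu$. ∎

#### E. Proof of Theorem III.5

For a finite nonnegative measure $G$ on examples, let $g_G(w)=\int(1-\ell)\,dG$ be the reward of $w$. Extend it linearly to distributions $q$ over $\mathcal W$. Put $\mathcal K=\{\mu_d:d\in\mathcal D\}\cup\{0\}$, and define $V_0(G)=\max_{w\in\mathcal H}g_G(w)$ and
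$$V_{t+1}(G)=\min_q\max_{\kappa\in\mathcal K}\big[V_t(G+\kappa)-g_\kappa(q)\big]
=\max_{\rho}\Big[\mathbb E_{\kappa\sim\rho}V_t(G+\kappa)-\max_{w\in\mathcal W}\mathbb E_{\kappa\sim\rho}\,g_\kappa(w)\Big].$$
The second equality is the minimax theorem.

By induction, each $V_t$ is convex and nondecreasing, and $V_t(G+G')\le V_0(G)+V_t(G')$. The choice $\kappa=0$ gives $V_{t+1}\ge V_t$. The online algorithm, ignoring the rounds with $\kappa=0$, shows that $V_T(0)\le\epsilon T$. In particular, $V_T-V_0\le\epsilon T$.

Let $\bar V=\frac1T\sum_{t<T}V_t$, so that $\bar V\ge V_0$ and $\bar V(0)\le\epsilon T$. Let $q(G)$ be the average of minimizers in the definitions of $V_1(G),\dots,V_T(G)$. Averaging their defining inequalities gives, for every $d$,
$$g_{\mu_d}(q(G))\ge\bar V(G+\mu_d)-\bar V(G)-\epsilon.\tag{4}$$
The pooled learner draws $W$ from $q(\epsilon m\bar\mu)$.

Take $m+1$ i.i.d. domains with distributions $\mu_1,\dots,\mu_{m+1}$. Put $G=\epsilon\sum_i\mu_i$ and $\lambda=\frac{1-\epsilon}{\epsilon(m+1)}$. Using (4) and monotonicity, and then convexity twice, we obtain
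$$\begin{aligned}
\frac1{m+1}\sum_i g_{\mu_i}\big(q(G-\epsilon\mu_i)\big)+\epsilon
&\ge\frac1{m+1}\sum_i\bar V\big(G+(1-\epsilon)\mu_i\big)-\bar V(G)\\
&\ge\bar V((1+\lambda)G)-\bar V(G)\\
&\ge\lambda\big(\bar V(G)-\bar V(0)\big)\ \ge\ \lambda\big(V_0(G)-\epsilon T\big).
\end{aligned}$$
By exchangeability, the left side has expectation $1-\mathbb E L(W)+\epsilon$. The last expression has expectation at least $(1-\epsilon)(1-L^*)-T/m$. Rearranging proves the theorem. ∎

### Omitted Proofs in Section IV

#### F. Proof of Lemma IV.1

Apply Lemma A.2 repeatedly to the complete bipartite graph $K_{R,|\Sigma|}$. This gives a finite bipartite graph $\Gamma_0$ of girth greater than $8s$, with sides $\mathcal I$ and $\mathcal E$ of degrees $|\Sigma|$ and $R$ respectively. Identify $\Sigma$ with a cyclic group in any way. At each $i\in\mathcal I$, label the incident edges bijectively by elements $\sigma(i,e)\in\Sigma$.

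Define a graph $\Gamma_1$ as follows, with $\Lambda$ ranging over $\Sigma^{\mathcal I}$.

- The lines are pairs $(i,\Lambda)$ with $i\in\mathcal I$. The direction is $i$. The box has side $[Q]$ in coordinate $i$ and side $\Lambda_j$ in each coordinate $j\ne i$.
- The points are triples $(e,\Lambda,t)$ with $e\in\mathcal E$ and $t\in[M]$. The level is $t$ and the box is $\prod_j\Lambda_j$.
- For each edge $\{i,e\}$ of $\Gamma_0$, join $(i,\Lambda)$ to $(e,\Lambda',|\Lambda'_i|)$. Here $\Lambda'_i=\Lambda_i+\sigma(i,e)$, and $\Lambda'_j=\Lambda_j$ for $j\neq i$.

Discard the isolated points. As $e$ ranges over the neighbors of $i$, the set $\Lambda_i'$ ranges over $\Sigma$. A point $(e,\Lambda',t)$ has exactly one neighbor for each $i$ adjacent to $e$ with $|\Lambda_i'|=t$. This proves (P1).

The projection $\Gamma_1\to\Gamma_0$ is injective on neighborhoods, so it preserves non-backtracking walks. The girth of $\Gamma_0$ then gives (P2).

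Let $\rho(A)=1/\big(M\binom Q{|A|}\big)$. This is a distribution on $\Sigma$ under which $|A|$ is uniform on $[M]$. Define
$$\omega(i,\Lambda)=\frac1{|\mathcal I||\Sigma|}\prod_{j\ne i}\rho(\Lambda_j).$$
Every neighbor of $(e,\Lambda',t)$ has mass $M\binom Qt\prod_j\rho(\Lambda'_j)/(|\mathcal I||\Sigma|)$, so these masses agree. For fixed $A$, the vertex $e$ below $(i,\Lambda)[A]$ is determined by $i$ and $\Lambda_i$. For each of the other $R-1$ neighbors $j$ of $e$, independently, $|\Lambda_j|=|A|$ with probability $1/M$. This proves (P3).

Finally, let $\Gamma=\Gamma_1''$ and spread $\omega$ uniformly over each fiber of the projection. Covers preserve (P1)–(P3), and Lemma A.2 gives (P4). ∎

#### G. Proof of Lemma IV.2

Draw $s$ independent uniform features from $F_d$, and let $S$ be the set of their codes. Each code is uniform on $B_d$ and so has independent coordinates.

Consider a non-backtracking walk $d=p_0,h_1,p_1,\dots,h_j,p_j$ with $1\le j\le s$. Say that it *survives* if $S\subseteq B_{p_j}$. Write $p_{u-1}=h_u[A_u]$ and $p_u=h_u[A_u']$, and put
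$$\Delta_u=|A_u\triangle A_u'|\ge1,\qquad\delta_u=|A_u\setminus A_u'|.$$
Since $t(p_u)-t(p_{u-1})=\Delta_u-2\delta_u$ and $t(d)=1$,
$$2\sum_u\delta_u=\sum_u\Delta_u-t(p_j)+1.$$
The directions on the walk are distinct by (P2). Thus $A_u$ is a side of $B_d$, and $A'_u$ is the corresponding side of $B_{p_j}$. With $\theta=e^{-s/(2M)}$, the walk survives with probability
$$\prod_u\Big(1-\frac{\delta_u}{|A_u|}\Big)^s\le\theta^{\,\sum_u\Delta_u-t(p_j)+1}.$$

At each step there are at most $RQ^\Delta$ choices with $\Delta_u=\Delta$. By the choice of $s$,
$$R\sum_{\Delta\ge1}(Q\theta)^\Delta\le2RQ\theta\le\eta^4.$$
Summing over walks gives
$$\Pr\{\text{some walk with }j=s\text{ survives}\}\le\theta^{-M}\eta^{4s}=e^{s/2}\eta^{4s}\le\eta^{3s},\tag{5}$$
$$\Pr\{\text{some walk with }t(p_j)=1\text{ survives}\}\le\sum_{j\ge1}\eta^{4j}\le2\eta^4.\tag{6}$$

For (i), let $U$ be the set of codes of the features in $F_d\cap F_v$. Then $\Pr\{S\subseteq U\}\ge\eta^s>\eta^{3s}$. A walk inside $C_U(d)$ survives whenever $S\subseteq U$. By (5), $C_U(d)$ therefore contains no non-backtracking walk of length $2s$ from $d$. It is a tree of depth less than $2s$.

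Since $v\in C_\alpha(d)$ for all $\alpha\in U$, (P4) places $v$ in this tree. Every vertex $u$ of the tree has $C_\alpha(u)=C_\alpha(d)$ for all $\alpha\in U$, which proves (i).

For (ii), neither event in (5) and (6) occurs with probability at least $1-3\eta^4$. In that case $C_S(d)$ is a tree of depth less than $2s$ that contains no domain other than $d$. By (P4), it contains every vertex whose feature set includes all the draws. ∎

#### H. Proof of Proposition IV.3

*Identification.* Among $40s$ examples, the expected number of plain ones is $4s$. By the Chernoff bound, there are fewer than $s$ with probability at most $e^{-s/2}\le\eta^4$. By Lemma IV.2(ii) and $k\le\eta^{-3}$, step 1 fails with probability at most $8k\eta^4\le8\eta$. At this additive cost, we may analyze steps 2–4 run on the true domains.

Write $r(\nu,v)=\mathbb E_{D\sim\nu}r(D,v)$, and similarly for $\tilde r$. By (P2), two vertices are joined by at most one path of length at most $4s$.

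*Approximation.* Let $f_{h^*}$ be a best classifier in $\mathcal H$. Call a domain $d$ *near* if $r(d,h^*)\ge\eta$. The paths given by Lemma IV.2(i), from the near domains to $h^*$, form a tree. Root it at $h^*$.

Let $c$ be the lowest common ancestor of the near domains among $D_1,\dots,D_k$. If there are none, let $c$ be any candidate. The lowest common ancestor of a nonempty finite set is already that of at most two of its members. Hence $c$ is a candidate.

Apply the same fact to $D_1,\dots,D_k$ together with a fresh domain $D$. Among these $k+1$ domains, at most two are near but fail to descend from the lowest common ancestor of the other near ones. A sole near domain counts as such a failure. By exchangeability, $D$ fails in this way with probability at most $2/(k+1)$.

If $D$ is near and descends from $c$, then $c$ lies on its path to $h^*$. Lemma IV.2(i) then gives $\tilde r(D,c)\ge\tilde r(D,h^*)$. If $D$ is not near, then $\tilde r(D,h^*)=0$. Therefore
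$$\mathbb E\,\tilde r(\nu,c)\ge\tilde r(\nu,h^*)-\frac2{k+1}\ge r(\nu,h^*)-2\eta.\tag{7}$$

*Estimation.* Condition on the first $k$ domains, and fix one of the at most $k^2$ paths $P$ from step 2. For a domain $d$ and a feature $\phi\in F_d$, let
$$Z(d,\phi)=\{v\in P:\ \phi\in F_v,\ r(d,v)\ge\eta\}.$$
This set is an interval of $P$. Indeed, take $v,v'\in Z(d,\phi)$. The two paths from $d$ given by Lemma IV.2(i) contain a path from $v$ to $v'$ of length less than $4s$. By uniqueness, it is the segment of $P$ between them. Each vertex $u$ on it has $\phi\in F_u$ and $r(d,u)\ge\eta$.

Draw an auxiliary uniform feature $\phi_i\in F_{D_i}$ for each $i>k$. The sets $Z(D_i,\phi_i)$ are i.i.d. intervals, and
$$\Pr\{v\in Z(D_i,\phi_i)\mid D_i\}=\tilde r(D_i,v).$$
The indicator of an interval $[a,b]$ is $\mathbf 1\{a\le v\}-\mathbf 1\{b<v\}$. For the empty interval, place both endpoints beyond the end of $P$.

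Apply the DKW inequality with deviation $3\eta$ to both endpoints and to all paths. Except with probability $4k^2e^{-18k\eta^2}\le4\eta^{12}$, all empirical frequencies are within $6\eta$ of their means. Averaging over the auxiliary features by Jensen's inequality gives
$$\mathbb E\max_{v\text{ candidate}}\Big|\frac1k\sum_{i>k}\tilde r(D_i,v)-\tilde r(\nu,v)\Big|\le7\eta.\tag{8}$$

*Conclusion.* By (7) and (8), the vertex chosen in step 3 has expected overlap at least $r(\nu,h^*)-16\eta$. Passing from a point to a neighboring line cannot decrease any overlap, by (1). By (2), the excess risk is at most $0.45\cdot16\eta+\eta<9\eta$. Adding the cost of step 1 gives $17\eta$. ∎

### Further Discussions

#### I. Pooled Samples with Equal Batch Sizes

If the source domains contribute i.i.d. Poisson numbers of examples, their shuffled union can be generated from $\bar\mu$, and Theorem III.2 applies as stated. If each contributes exactly $n'$ examples, the equal counts leak some information about the partition. The separation persists at a polynomial cost.

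**Proposition A.3.** *Fix $n'\ge1$. Theorem III.2 remains true when the pooled learner also receives the shuffled union of exactly $n'$ examples from each source domain, provided that part (a) is allowed $O(M^2\log(Mn'/\epsilon))$ examples per domain.*

*Proof.* Use $R=Q(Mn'+1)^M$ and define $s$ by the same formula as before. The proofs of Lemmas IV.1 and IV.2 and of Proposition IV.3 are unchanged.

In the lower bound, reveal $p$ and the shuffled sequence of features underlying the examples. Call a neighbor of $p$ *balanced* if each of the $m$ values in its direction occurs exactly $n'$ times in this sequence. Given $h$ and $p$, the sequence is uniform among those for which $h$ is balanced. Their number is the same for every neighbor of $p$. The posterior is therefore uniform on the balanced neighbors, and we now let $J$ denote their number.

Each neighbor other than $h$ is balanced independently with some probability $\beta$. The equal count vector is a mode of the uniform multinomial distribution, and there are at most $(mn'+1)^m$ count vectors. Hence $\beta\ge(Mn'+1)^{-M}$. By (P3), $J-1\sim\mathrm{Bin}(R-1,\beta/M)$, so $\mathbb E[1/J]\le M/Q$. The rest of the proof of Theorem III.2(b) applies unchanged. ∎

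At fixed accuracy and with $n'=n$, labels therefore still save a factor $\Omega(\sqrt{n/\log n})$. We do not know whether the nearly linear factor holds in this variant.
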